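# Black-Box Complexity of Bicriterial Optimal Control: Sharp Rates for the Pareto Front and an Exponential Gain from Random Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many PDE solves are needed for the whole Pareto front of a linear-quadratic problem with a tracking term, a control cost and bilateral control constraints. The control-to-observation operator is accessed only by applying it or its adjoint, and all other work is free. If only a subexponentially decaying bound for its singular values is known, the best worst-case error of a deterministic method with $n$ solves is $n^{-2+o(1)}$, whatever the decay. For root-exponential decay, accuracy $\varepsilon$ therefore takes $\varepsilon^{-1/2+o(1)}$ solves. In contrast, $O(\log^2(1/\varepsilon))$ solves suffice for one Pareto point and, with probability at least $3/4$, for the whole front if snapshots are drawn at random. If a basis that approximates the operator with order $s\ge0$ is known in advance, the optimal deterministic error has the exact order $n^{-2-2s}\log n$. It is attained by a reduced-order reference point method.

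*Keywords:* Optimal control, multiobjective optimization, reference point method, reduced-order modeling, information-based complexity.

## 1. INTRODUCTION

A Pareto front is usually computed from a long sequence of scalar problems. If a partial differential equation (PDE) is involved, each of them takes many state and adjoint solves. Banholzer et al. (2017) lower this cost for a heat control problem by combining the reference point method with proper orthogonal decomposition (POD). They check the reduced solutions by an a-posteriori estimate, which needs a full-order state and adjoint solve at each point. The hope behind such schemes is that a system of low numerical rank reveals its whole front after a few full-order solves. We determine when this is true.

Earlier work mainly counts scalar problems or treats one point. Giesen et al. (2012) show that order $\varepsilon^{-1/2}$ weights are sufficient, and in general necessary, for accuracy $\varepsilon$; see also Ndiaye et al. (2019). Separate accelerated gradient runs then give $O(\varepsilon^{-1})$ solves. Liu and Grigas (2023) bound the oracle calls of second-order path-following methods for unconstrained problems with weights bounded away from zero. Lower bounds are known for one linear system, Nemirovsky (1992) and Dereziński et al. (2026), and for one Pareto stationary point, Sampaio (2025).

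We count applications of the control-to-observation operator and of its adjoint. The table lists our results for the worst-case error after $n$ such solves, where $\sigma_j$ bounds the $j$-th singular value. The randomized bounds hold with probability at least $3/4$.

| Prior knowledge | One point, deterministic | Front, deterministic | Front, randomized |
|---|---|---|---|
| $\sigma_j=e^{-c\sqrt j}$ | $O(e^{-c'\sqrt n})$ | $n^{-2+o(1)}$ | $O(e^{-c'\sqrt n})$ |
| $\sigma_j=j^{-s}$, $s>1/2$ | $O(n^{-2s})$ | $n^{-2+o(1)}$ | $O(n^{-2-2s}\log n)$ |
| basis of order $s\ge0$ | $O(n^{-2-2s})$ | $\Theta(n^{-2-2s}\log n)$ | |

The main results are the two-sided estimates in the third column (Theorems 10 and 12). If the basis has to be learned from solves, fast decay does not improve the exponent of any deterministic method for the front. If a basis is known, the front costs slightly, but provably, more than a single point. Both lower bounds concern classes of operators accessed as a black box. They do not apply to methods that use further structure of a given PDE, such as its Galerkin matrices.

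Several ingredients are borrowed. Adaptive adversaries and hidden rank-one perturbations are classical; see Nemirovsky (1992). Nets of reference points go back to Dudley (1974). Repeated folding appears in Ben-Tal and Nemirovski (2001) and Telgarsky (2016), and solution paths with exponentially many pieces appear in Gärtner et al. (2012). Random snapshots are analyzed by Halko et al. (2011) and used for model reduction by Buhr and Smetana (2018).

Section 2 fixes the problem and the cost model. A reference point method is analyzed in Section 3 and combined with reduced-order models in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $\ell^1$-norm, $P_W$ the orthogonal projection onto $W$, and $t_+=\max(t,0)$. Generic constants $c,C>0$ depend at most on $s$.

## 2. PROBLEM FORMULATION

### 2.1 The bicriterial problem

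Let $\mathcal U=L^2(0,1)$, $\mathcal U_{\mathsf{ad}}=\{u\in\mathcal U: -1\le u\le1\}$ and $H=\mathbb R^D$, where $D$ is arbitrary. For a linear operator $S:\mathcal U\to H$ and $y\in H$ with $\|S\|\le1$ and $|y|\le1$ we consider

$$(\mathbf P)\qquad \min J(u)=\frac12\begin{pmatrix}|Su-y|^2\\ \|u\|^2\end{pmatrix}\quad\text{s.t.}\quad u\in\mathcal U_{\mathsf{ad}}.$$

In the heat control problem, $Su$ is the spatially discretized terminal state. For $\alpha\ge0$ put

$$G_\alpha=J_1+\alpha J_2,\qquad v(\alpha)=\min_{\mathcal U_{\mathsf{ad}}}G_\alpha .$$

For $\alpha>0$ the minimizer $\bar u_\alpha$ is unique and Pareto optimal, and

$$G_\alpha(u)-v(\alpha)\ge\tfrac\alpha2\|u-\bar u_\alpha\|^2\quad\text{for }u\in\mathcal U_{\mathsf{ad}}.\tag{1}$$

If $\mathcal P$ is the Pareto front, then $\mathcal P+\mathbb R^2_+$ is closed and convex, with supporting lines $z_1+\alpha z_2=v(\alpha)$. The Hausdorff distance of two such sets in the maximum norm is $\sup_\alpha|v(\alpha)-\tilde v(\alpha)|/(1+\alpha)$.

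### 2.2 Algorithms and operator classes

**Definition 1.** A *solve* is one evaluation of $Su$ (forward) or $S^*w$ (adjoint) at an arbitrary argument. An *algorithm* knows $D$, $y$ and a class $\mathcal S$ containing $S$. It performs solves adaptively and returns a function $\tilde v$. Its *error* is

$$\sup_{\alpha\ge0}\frac{|\tilde v(\alpha)-v(\alpha)|}{1+\alpha}.$$

We write $E_n(\mathcal S)$ for the infimum, over deterministic algorithms with at most $n$ solves, of the worst error over all $D$, $y$ and $S\in\mathcal S$.

Our algorithms also return nearly optimal controls. The lower bounds hold even if only $\tilde v$ is required.

Two classes are considered. For a nonincreasing sequence $1\ge\sigma_1\ge\sigma_2\ge\dots>0$ let

$$\mathcal S_\sigma=\{S:\ \text{the $j$-th singular value of $S$ is at most }\sigma_j\text{ for all }j\}.$$

This is the situation of snapshot methods: a good basis exists, but it has to be found. Root-exponential decay is typical of parabolic equations with finitely many inputs; see Grubišić and Kressner (2014).

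With $\Pi_k$ the projection onto the first $k$ coordinates of $H$, let

$$\mathcal R_s=\{S:\ \|(I-\Pi_k)S\|\le(k+1)^{-s}\text{ for all }k\ge0\},\qquad s\ge0.$$

Here the basis is known, for instance from a regularity estimate. For distributed control of the heat equation in $d$ dimensions, the $H^1$-bound on the terminal state gives $s=1/d$ in the eigenbasis, up to scaling. Note that $\mathcal S_\sigma\subset\mathcal R_0$.

## 3. THE REFERENCE POINT METHOD

Throughout this section a subspace $W\subset H$ and a number $L\in(0,1]$ are given such that

$$P_WS\text{ is known},\qquad\|(I-P_W)S\|^2\le L.\tag{2}$$

We split $J_1=\psi+f$ with

$$\psi(u)=\tfrac12|P_W(Su-y)|^2,\qquad f(u)=\tfrac12|(I-P_W)(Su-y)|^2.$$

The reduced-order model $\psi$ needs no solves. The gradient of $f$ is $L$-Lipschitz, and $f(u)$ and $\nabla f(u)$ together cost two solves.

### 3.1 The reference point problem

For $a,\beta>0$ and a reference value $z\in\mathbb R$ of the control cost we minimize

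$$F_z(u)=G_a(u)+\tfrac\beta2\,(J_2(u)-z)_+^2\tag{3}$$

over $\mathcal U_{\mathsf{ad}}$. The *gap* of an admissible control for a function is its value minus the minimum over $\mathcal U_{\mathsf{ad}}$.

**Lemma 2.** If $e(z)$ is the gap of a fixed control $u$ for $F_z$, then $e(z+t)\le2e(z)+\beta t^2$ for all $t\in\mathbb R$.

**Proof.** The function $F_z(u)$ is jointly convex in $(z,u)$, so $z\mapsto\min F_z$ is convex. The derivative of $z\mapsto F_z(u)$ is $\beta$-Lipschitz. Hence there is a number $\xi$ with

$$0\le e(z+t)\le e(z)+\xi t+\tfrac\beta2t^2\quad\text{for all }t.$$

This forces $\xi^2\le2\beta e(z)$, so $\xi t\le e(z)+\beta t^2/2$. □

**Lemma 3.** The gap of an admissible control for $G_a$ or $F_z$ can be halved with at most $C\kappa_a$ solves, where $\kappa_a=1+\sqrt{L/a}$.

**Proof.** Either function, with the constraint included, has the form $f+h$ with a known closed convex $h$. After $N$ evaluations of $\nabla f$, the accelerated proximal gradient method started at $u_0$ has gap at most $2L\|u_0-u^*\|^2/(N+1)^2$, where $u^*$ is the minimizer. This is Theorem 4.4 of Beck and Teboulle (2009), whose proof is valid in Hilbert spaces. By strong convexity, $\|u_0-u^*\|^2$ is at most $2/a$ times the initial gap. Take $N=\lceil\sqrt{8L/a}\,\rceil$. □

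### 3.2 A sweep along the front

**Theorem 4.** Let (2) hold, and let $\varepsilon=2^{-p}$ with an integer $p\ge1$ and $p\varepsilon\le L$. A deterministic algorithm with at most $C(\sqrt{pL/\varepsilon}+p^2)$ solves yields $\tilde v$ and controls $\tilde u_\alpha\in\mathcal U_{\mathsf{ad}}$ with

$$v(\alpha)\le G_\alpha(\tilde u_\alpha)\le\tilde v(\alpha)\le v(\alpha)+3\varepsilon(1+\alpha)\quad\text{for all }\alpha\ge0.$$

**Proof.** We use the weights $a=2^j$, $|j|\le p$, and the tolerances $\varepsilon_a=\varepsilon\max(1,a/L)$. They satisfy

$$\varepsilon_{2a}\le2\varepsilon_a,\qquad\kappa_a^2\,a/\varepsilon_a\le4L/\varepsilon,\qquad\sum_a\varepsilon_a/a\le5.\tag{4}$$

*Step 1: weighted sums.* For decreasing $a$ we compute a control $w_a$ with gap at most $\varepsilon_a$ for $G_a$. The first run starts at $0$, whose gap is at most $1/2$. Every later run starts at $w_{2a}$. Since $0\le J_2\le1/2$, the initial gap is then at most $a/2+2\varepsilon_a$. In both cases $j+p+2$ halvings suffice. By Lemma 3 the total cost is at most $C(\sqrt{L/\varepsilon}+p^2)$.

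For $j<p$ put $z_a^+=J_2(w_a)$, $z_a^-=J_2(w_{2a})$ and $d_a=(z_a^+-z_a^-)_+$. Adding

$$G_a(w_a)\le G_a(w_{2a})+\varepsilon_a\quad\text{and}\quad G_{2a}(w_{2a})\le G_{2a}(w_a)+2\varepsilon_a$$

gives $z_a^--z_a^+\le3\varepsilon_a/a$. The differences $z_a^+-z_a^-$ telescope, so (4) yields $\sum_ad_a\le16$.

*Step 2: reference points.* For each $a$ with $j<p$ choose $\beta=pa$ in (3) and $z_i=z_a^+-i\sqrt{\varepsilon_a/\beta}$. The control $w_a$ has gap at most $\varepsilon_a$ for $F_{z_0}$. By Lemma 2, a control with gap at most $\varepsilon_a$ for $F_{z_i}$ has gap at most $3\varepsilon_a$ for $F_{z_{i+1}}$, and two halvings restore the tolerance. We stop as soon as $z_i\le z_a^--1/p$. By (4), the cost of all sweeps is at most

$$C\sum_a\kappa_a\Big(1+\big(d_a+\tfrac1p\big)\sqrt{pa/\varepsilon_a}\Big)\le C\big(p+\sqrt{pL/\varepsilon}\,\big).$$

We claim that for each $\alpha\in[a,2a]$ one of the computed controls has gap at most $3\varepsilon_a$ for $G_\alpha$. Let $\bar z=J_2(\bar u_\alpha)$. If $\bar z\ge z_a^+$, then

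$$v(\alpha)=G_a(\bar u_\alpha)+(\alpha-a)\bar z\ge G_\alpha(w_a)-\varepsilon_a.$$

If $\bar z\le z_a^-$, we obtain $v(\alpha)\ge G_\alpha(w_{2a})-2\varepsilon_a$ in the same way. Otherwise $z=\bar z-(\alpha-a)/\beta$ lies in $[z_a^--1/p,z_a^+]$. The convex function $t\mapsto\frac\beta2(t-z)_+^2$ has slope $\alpha-a$ at $\bar z$. Therefore

$$F_z(u)-F_z(\bar u_\alpha)\ge G_\alpha(u)-v(\alpha)\ge0\quad\text{for }u\in\mathcal U_{\mathsf{ad}}.$$

Lemma 2, applied to the control computed for the nearest $z_i$, proves the claim.

*Step 3: output.* For each control $w$ retained in Steps 1 and 2 we spend two more solves to form

$$M_w(u)=\psi(u)+f(w)+\langle\nabla f(w),u-w\rangle+\tfrac L2\|u-w\|^2.$$

Then $J_1(u)\le M_w(u)\le J_1(u)+\frac L2\|u-w\|^2$. Let $\tilde v(\alpha)$ be the minimum of $M_w(u)+\alpha J_2(u)$ over $w$ and $u\in\mathcal U_{\mathsf{ad}}$, attained at $u=\tilde u_\alpha$. Only the last inequality of the theorem remains to be shown.

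For $\alpha\in[a,2a]$ take $w$ from the claim, and test with $u=w$ and with $u=\bar u_\alpha$. Using (1) we get

$$\tilde v(\alpha)-v(\alpha)\le3\varepsilon_a\min(1,L/\alpha)\le3\varepsilon.$$

For $\alpha\le\varepsilon$, the choice $u=w=w_\varepsilon$ gives $\tilde v(\alpha)\le v(\varepsilon)+\varepsilon\le v(\alpha)+3\varepsilon/2$. For $\alpha\ge1/\varepsilon$, the choice $u=0$ gives $\tilde v(\alpha)\le1\le\varepsilon\alpha$. □

## 4. REDUCED-ORDER MODELING

The operator $P_WS$ is obtained from $\dim W$ adjoint solves. We discuss three choices of $W$.

### 4.1 A known basis

**Theorem 5.** For $s\ge0$ and $n\ge2$ we have $E_n(\mathcal R_s)\le Cn^{-2-2s}\log n$. For one prescribed weight $\alpha$, a deterministic algorithm with $n$ solves finds a control with gap at most $Cn^{-2-2s}$ for $G_\alpha$.

**Proof.** We may assume that $n$ is large. Let $W$ be spanned by the first $\lfloor n/2\rfloor$ coordinates. Then (2) holds with $L=\min(1,C_0n^{-2s})$ and $C_0=4^s$.

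Let $p$ be the least positive integer with $2^{-p}\le C_1Ln^{-2}\log n$, where $C_1\ge1$. Then $p\le C\log n$ with $C$ independent of $C_1$. For large $n$ we have $p\varepsilon\le L$ and $pL/\varepsilon\le2Cn^2/C_1$. If $C_1$ is large enough, Theorem 4 needs at most $n/2$ solves, which gives the first assertion.

The second follows from one accelerated run started at $0$, by the estimate quoted in the proof of Lemma 3. □

### 4.2 Random snapshots

**Theorem 6.** Let $k\ge2$ and $\eta_k=\sigma_{k+1}+\big(k^{-1}\sum_{j>k}\sigma_j^2\big)^{1/2}$. There is a randomized algorithm with $6k+1$ solves whose error, for each $S\in\mathcal S_\sigma$, is at most $128\eta_k^2$ with probability at least $3/4$. If $\sigma_j=j^{-s}$ with $s>1/2$, then $n\ge2$ solves give an error of at most $Cn^{-2-2s}\log n$ with probability at least $3/4$.

**Proof.** If $D\le2k$, take $W=H$. Otherwise let $Y\subset\mathcal U$ be spanned by the images under $S^*$ of $2k$ independent standard Gaussian vectors. Put $W=\operatorname{span}\{y\}+SY$. Computing $W$ and $P_WS$ takes at most $6k+1$ solves, and

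$$\|(I-P_W)S\|\le\|S(I-P_Y)\|=\|(I-P_Y)S^*\|.$$

By Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $k$, the expectation of the last norm is at most

$$\Big(1+\sqrt{\tfrac k{k-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{2k}}k\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}\le4\eta_k.$$

Thus $\|(I-P_W)S\|\le16\eta_k$ with probability at least $3/4$. In that event $0\le f\le128\eta_k^2$ on $\mathcal U_{\mathsf{ad}}$, because $y\in W$. We return $\tilde v(\alpha)=\min(\psi+\alpha J_2)$.

For $\sigma_j=j^{-s}$ we have $\eta_k\le Ck^{-s}$. Take $k=\lfloor(n-2)/12\rfloor$ for large $n$ and continue as in Theorem 5 with a larger $C_0$, stopping after $n$ solves in any case. □

### 4.3 Basis updates for one Pareto point

The next algorithm updates the basis in the manner of Afanasiev and Hinze (2001); see also Kartmann and Volkwein (2025). The volume argument is adapted from DeVore et al. (2013).

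**Theorem 7.** Let $S\in\mathcal S_\sigma$ and fix $\alpha\ge0$. A deterministic algorithm with $2k$ solves finds a control whose gap for $G_\alpha$ is at most $\frac12(\sigma_1\cdots\sigma_k)^{2/k}$.

**Proof.** Start with $W_0=\operatorname{span}\{y\}$. For $t=1,\dots,k$ let $u_t$ minimize $\psi+\alpha J_2$ for $W=W_{t-1}$, and set $W_t=W_{t-1}+\operatorname{span}\{Su_t\}$. Each step costs two solves. Since $\psi\le J_1$, the gap of $u_t$ is at most $R_t^2/2$, where $R_t=\operatorname{dist}(Su_t,W_{t-1})$.

The volume spanned by $Su_1,\dots,Su_k$ is at least $R_1\cdots R_k$. It is at most $\sigma_1\cdots\sigma_k$, because $\|u_t\|\le1$. Return the control with the smallest $R_t$. □

## 5. LOWER BOUNDS

It is convenient to construct data without the normalization $\|S\|,|y|\le1$ and to scale them afterwards.

**Lemma 8.** Let $0<\lambda\le1$. Suppose that a deterministic algorithm receives the same answers for $(\lambda S_0,\lambda y)$ and $(\lambda S_1,\lambda y)$. Suppose also that the value functions of $(S_0,y)$ and $(S_1,y)$ satisfy $v_1(\alpha)-v_0(\alpha)\ge\Delta$ for some $\alpha\le1$. Then the error is at least $\lambda^2\Delta/4$ for one of the two scaled problems.

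**Proof.** The scaled value functions differ by at least $\lambda^2\Delta$ at the weight $\lambda^2\alpha\le1$, while the outputs coincide. □

### 5.1 A wide Pareto set for an operator of low rank

Because of the bilateral constraints, Pareto optimal controls need not lie in the range of $S^*$. We show that they can fill exponentially many directions in a quantitative sense.

**Lemma 9.** For even $r\ge2$ there are $S_0:\mathcal U\to\mathbb R^{3r+1}$ and $y$, with $\|S_0\|^2\le12+9r^2$ and $|y|\le1$, having the following property. For every subspace $V\subset\mathcal U$ with $\dim V\le2^{r-2}$ there is an $\alpha\in[cr^{-3},1]$ such that

$$\operatorname{dist}(\bar u_\alpha,V)\ge c\,r^{-6}2^{-r}.$$

**Proof.** The construction imitates $r$ iterations of a tent map, so that $r$ signs run through exponentially many patterns as $\alpha$ varies. A further group of variables converts these patterns into orthogonal vectors.

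*Step 1: the problem.* Set

$$\gamma=\frac1{12r},\quad\rho_l=\frac\gamma{16}\Big(2+\frac1r\Big)^{1-l}\ \ (0\le l\le r),\quad\tau=\frac{\gamma^2\rho_r}3,\quad\Theta=\frac\tau{10r^2},\quad N=2^r(r+1).$$

We use the variables

$$|x_0|\le\tfrac12,\qquad|x_l^\pm|\le2\rho_l,\qquad|b_l|\le\tau,\qquad|z_{\omega,j}|\le\Theta/\sqrt N,$$

where $1\le l\le r$, $\omega\in\{0,1\}^r$ and $0\le j\le r$. The squares of all these bounds sum to less than one. A variable with bound $\rho$ is realized as $\rho^{-1}\int_Iu$ on its own cell $I\subset(0,1)$ of length $\rho^2$.

The orthogonal projection onto the span of the cell indicators preserves the variables and admissibility, and it does not increase $\|u\|$. We may therefore minimize over the above box, with $2J_2$ equal to the squared Euclidean norm.

Define

$$T_0=x_0-\tfrac14,\qquad T_l=x_l^++x_l^-+3\rho_l,\qquad e_l=x_l^+-x_l^-+b_l-T_{l-1}.$$

In $\mathbb R^{r+1}$ let

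$$b=(\tau,b_1,\dots,b_r),\qquad a_{\omega,j}=(2j-1-|\omega|_1,\ \omega),\qquad g=b-N^{-1/2}\sum_{\omega,j}z_{\omega,j}\,a_{\omega,j},$$

where the components are numbered from $0$ to $r$. Note that $|a_{\omega,j}|\le3r$. The affine map $S_0u-y$ has the components $e_l$, $\gamma T_l+\rho_l$ and $g$. The squared norms of the linear parts of these three groups are at most $10$, $1$ and $1+9r^2$. The constant terms give $|y|\le1$.

*Step 2: a backward recursion.* Fix signs $\nu\in\{-1,1\}^r$ with $\nu_1=-1$, and let $\alpha\in[0,\gamma^2]$. Starting from $t_r=0$ and $\nu_{r+1}\varphi_{r+1}=0$, define for $l=r,\dots,1$

$$\varphi_l=\gamma\rho_l+\gamma^2t_l+\alpha(t_l-\rho_l)+\nu_{l+1}\varphi_{l+1},\qquad t_{l-1}=\nu_l(t_l+\rho_l+\tau+\varphi_l).\tag{5}$$

We show by downward induction that

$$|t_l|\le\rho_l\ \ (0\le l\le r),\qquad\gamma^2\rho_l\le\varphi_l\le2\gamma\rho_l\ \ (1\le l\le r).\tag{6}$$

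The induction hypothesis gives $|\varphi_{l+1}|\le2\gamma\rho_l/(2+1/r)\le(1-4\gamma)\gamma\rho_l$. The two middle terms of $\varphi_l$ sum to a number in $[-3\gamma^2\rho_l,\gamma^2\rho_l]$. This proves the bounds on $\varphi_l$. It follows that $|t_{l-1}|\le(2+3\gamma)\rho_l\le\rho_{l-1}$.

Put $x_0=\frac14+t_0\in[\frac18,\frac38]$. The function $\alpha\mapsto\alpha x_0-\varphi_1$ is continuous. It is negative at $0$, and it is nonnegative at $\gamma^2$ because $2\gamma\rho_1=\gamma^2/8$. From now on $\alpha$ is one of its zeros. Then $\alpha=\varphi_1/x_0\ge\gamma^2\rho_1\ge cr^{-3}$.

*Step 3: optimality.* Define the remaining variables by

$$x_l^{\nu_l}=t_l-\rho_l,\qquad x_l^{-\nu_l}=-2\rho_l,\qquad b_l=\nu_l\tau,\qquad z_{\omega,j}=\frac\Theta{\sqrt N}\operatorname{sign}(a_{\omega,j}\cdot b).$$

Here

$$a_{\omega,j}\cdot b=\tau\big(2j-1-2k(\omega)\big),\qquad k(\omega)=\#\{l:\omega_l=1,\ \nu_l=-1\},$$

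so this product has modulus at least $\tau$. The point is feasible and satisfies $T_l=t_l$, $e_l=-\nu_l\varphi_l$ and $|g-b|\le3r\Theta\le\tau$.

With $e_{r+1}=0$, the derivative of $G_\alpha$ with respect to $x_l^\pm$ is

$$\pm e_l-e_{l+1}+\gamma(\gamma T_l+\rho_l)+\alpha x_l^\pm.$$

Using (5) and (6) we check all first-order conditions:

- The derivative in $x_0$ is $\alpha x_0-\varphi_1=0$.
- The derivative in $x_l^{\nu_l}$ is $0$.
- The derivative in $x_l^{-\nu_l}$, which is at its lower bound, is $2\varphi_l-\alpha(t_l+\rho_l)\ge0$.
- The derivative in $b_l$, multiplied by $\nu_l$, is $-\varphi_l+\nu_lg_l+\alpha\tau\le-\gamma^2\rho_l+3\tau\le0$.
- The derivative in $z_{\omega,j}$ is $-N^{-1/2}a_{\omega,j}\cdot g+\alpha z_{\omega,j}$. Multiplied by $\sqrt N\operatorname{sign}z_{\omega,j}$, it is at most $-\tau+9r^2\Theta+\alpha\Theta\le0$.

By convexity the point is the minimizer $\bar u_\alpha$. We denote it by $u^\nu$.

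*Step 4: the width.* The linear map $Zu=\big(\sum_{j=0}^r(-1)^jz_{\omega,j}\big)_\omega$ has norm $\sqrt{r+1}$. Since $r$ is even,

$$\sum_{j=0}^r(-1)^j\operatorname{sign}(2j-1-2k)=-(-1)^k\quad\text{for }0\le k\le r.$$

Hence $Zu^\nu=-\Theta N^{-1/2}\big((-1)^{k(\omega)}\big)_\omega$. These are multiples of $2^{r-1}$ distinct rows of the Walsh–Hadamard matrix. They are orthogonal and have squared length $\Theta^2/(r+1)$.

Since $\dim ZV\le2^{r-2}$, Bessel's inequality shows that one of them has squared distance at least $\Theta^2/(2r+2)$ from $ZV$. For the corresponding $\nu$,

$$\operatorname{dist}(u^\nu,V)\ge\frac\Theta{\sqrt2\,(r+1)}.$$

Finally, $\rho_r\ge2^{-r}\gamma/16$ gives $\Theta\ge cr^{-5}2^{-r}$. □

### 5.2 The deterministic barrier

**Theorem 10.** Let $n\ge2$ and $\ell(n)=\lfloor3\log_2n\rfloor+14$. For every sequence $\sigma$ as in Section 2.2,

$$c\,\sigma_{\ell(n)}^2\,\frac{n^{-2}}{(\log n)^{17}}\ \le\ E_n(\mathcal S_\sigma)\ \le\ C\,n^{-2}\log n.$$

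The lower bound already holds for operators of rank at most $\ell(n)$. In particular, if $j^{-1}\log\sigma_j\to0$, then $E_n(\mathcal S_\sigma)=n^{-2+o(1)}$.

**Proof.** The upper bound is Theorem 5 with $s=0$.

Let $r$ be the least even number with $2^{r-2}\ge n$. Then $2^r\le16n$ and $3r+2\le\ell(n)$. Embed the data of Lemma 9 in $H=\mathbb R^{3r+1}\times\mathbb R^{n+1}$, and put $\lambda=\sigma_{3r+2}/(4r)$.

Run a given algorithm on $(\lambda S_0,\lambda y)$, and let $V$ be the span of its forward queries. Choose $\alpha$ by Lemma 9, and set

$$d=\operatorname{dist}(\bar u_\alpha,V),\qquad q=(\bar u_\alpha-P_V\bar u_\alpha)/d.$$

Choose a unit vector $w\in\{0\}\times\mathbb R^{n+1}$ orthogonal to all adjoint queries, and define

$$S_1u=S_0u+\langle u,q\rangle w.$$

Both operators give the same answers. They have rank at most $3r+2$ and norm at most $4r$, so $\lambda S_0,\lambda S_1\in\mathcal S_\sigma$.

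Passing from $S_0$ to $S_1$ adds $\frac12\langle u,q\rangle^2$ to $J_1$. Since $\langle\bar u_\alpha,q\rangle=d$ and $\alpha\le1$, inequality (1) yields

$$v_1(\alpha)-v_0(\alpha)\ge\min_{t\in\mathbb R}\frac\alpha2\big((t-d)^2+t^2\big)=\frac{\alpha d^2}4\ge c\,r^{-15}4^{-r}.$$

Lemma 8 gives the lower bound. If $j^{-1}\log\sigma_j\to0$, then $\sigma_{\ell(n)}=n^{-o(1)}$. □

**Remark 11.** For $\sigma_j=e^{-c\sqrt j}$, deterministic algorithms need $\varepsilon^{-1/2+o(1)}$ solves for accuracy $\varepsilon$. By Theorems 6 and 7, $O(\log^2(1/\varepsilon))$ solves suffice if randomization is allowed or if only one point is wanted.

The bilateral constraints are essential. If $\mathcal U_{\mathsf{ad}}$ is replaced by the unit ball, all $\bar u_\alpha$ lie in the Krylov space generated by $S^*S$ and $S^*y$. The exact front of an operator of rank $\ell$ is then found with $2\ell+1$ solves. ◇

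### 5.3 The exact rate for a known basis

**Theorem 12.** For every $s\ge0$ and all sufficiently large $n$,

$$c\,n^{-2-2s}\log n\le E_n(\mathcal R_s)\le C\,n^{-2-2s}\log n.$$

**Proof.** By Theorem 5, only the lower bound is needed. We arrange that the $i$-th of many weights selects its own right-hand side, which takes order $n/(i\log n)$ solves to resolve. The sum of these numbers exhausts the budget.

Put

$$M=\lfloor n^{1/10}\rfloor,\qquad\Lambda=\sum_{j=2}^M\frac1j,\qquad m=\frac{4n}\Lambda,\qquad\mu=\frac1{256\Lambda m^2}.$$

For large $n$ we have $\Lambda\ge1$ and $\mu\ge cn^{-2}\log n$.

*Step 1: selection by the weight.* In $(0,\frac12)$ choose a cell $I_0$ of length $1/4$ and $M$ further disjoint cells of length $M^{-4}$. Let $x_0=2\int_{I_0}u$, and let $\zeta_j\in[-1,1]$ be the mean of $u$ on the $j$-th small cell. Define

$$a_j=\frac{j^2}{m^2},\qquad\delta_j=\frac1{32\Lambda j},\qquad T(\zeta)=\frac14+\sum_{j=1}^M\delta_j\zeta_j\in\Big[\frac3{16},\frac5{16}\Big].$$

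For $1\le i\le M+1$ let $\zeta^i_j=1$ for $j\ge i$ and $\zeta^i_j=-1$ for $j<i$. The numbers $\theta_i=a_iT(\zeta^i)$ satisfy

$$\theta_{j+1}-\theta_j=(a_{j+1}-a_j)T(\zeta^{j+1})-2a_j\delta_j\ge\frac j{4m^2}.$$

Put $\pi_j=\delta_j(\theta_j+\theta_{j+1})/2$ and $\Gamma_i(\zeta)=\frac12a_iT(\zeta)^2-\pi\cdot\zeta$. The partial derivative $\theta_i\delta_j-\pi_j$ of $\Gamma_i$ at $\zeta^i$ is at most $-\mu$ for $j\ge i$ and at least $\mu$ for $j<i$. By convexity,

$$\Gamma_i(\zeta)\ge\Gamma_i(\zeta^i)+\mu|\zeta-\zeta^i|_1\quad\text{on }[-1,1]^M.\tag{7}$$

Let $K=2a_M$ and $\alpha_i=Ka_i/(K-a_i)\le2a_i$ for $i\le M$. Then

$$\min_{x_0}\Big(\frac K2(x_0-T)^2+\frac{\alpha_i}2x_0^2\Big)=\frac{a_i}2T^2,\tag{8}$$

and the minimum is attained in $[0,T]$.

For $2\le j\le M$ set

$$d_j=\frac n{\Lambda j}\ge1,\qquad h_j=\sqrt{\mu d_j}\le\frac1{64\sqrt n},\qquad b_j(u)=\frac{h_j}2(\zeta_j-\zeta_{j-1}).$$

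If $\zeta=\zeta^i$ with $2\le i\le M$, then $b(u)$ is $h_i$ times the $i$-th coordinate vector.

*Step 2: the adversary.* Divide $(\frac12,1)$ into $n$ equal cells $I_1,\dots,I_n$. We shall choose unit vectors $p_t$, functions $q_t$ with $|q_t|=\sqrt{2n}$ on $I_t$ and $q_t=0$ elsewhere, and orthonormal vectors $w_t\in\mathbb R^{n+1}$. They define linear maps by

$$\phi_0(u)=b(u),\qquad r_t(u)=\langle u,q_t\rangle-p_t\cdot\phi_{t-1}(u),\qquad\phi_t(u)=\phi_{t-1}(u)+r_t(u)p_t.$$

In $H=\mathbb R\times\mathbb R\times\mathbb R^{n+1}$ we set

$$S_0u-y=\Big(\sqrt K\,(x_0-T(\zeta)),\ \ \pi\cdot\zeta-1,\ \ \sum_tr_t(u)w_t\Big).$$

The algorithm is run on the data scaled by $\lambda=(n+3)^{-s}/3$. Each query is answered with the terms defined so far. One term is added just before each forward query is answered. For the $t$-th forward query $u^t$ we choose:

- $q_t$ orthogonal to $u^1,\dots,u^t$;
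- $p_t$ such that $\phi_{t-1}(u^t)$ is a multiple of $p_t$;
- $w_t$ orthogonal to $w_1,\dots,w_{t-1}$ and to the $\mathbb R^{n+1}$-components of all earlier adjoint queries.

The first choice is possible by the theorem of Hobby and Rice (1965): finitely many integrable functions on an interval are all orthogonal to some function with values $\pm1$.

These choices give $\phi_t(u^t)=0$, and hence $r_k(u^t)=0$ and $\phi_k(u^t)=0$ for all $k>t$. Later terms therefore change neither earlier forward answers nor earlier adjoint answers.

Let $N\le n$ be the number of forward queries, and put $m_j=\sum_{t\le N}p_{t,j}^2$. Since $\sum_jm_j=N\le\sum_jd_j$, some index $i\in\{2,\dots,M\}$ satisfies $m_i\le d_i$. Choose a unit vector $w_*\in\mathbb R^{n+1}$ orthogonal to all $w_t$ and to the $\mathbb R^{n+1}$-components of all adjoint queries. Define

$$S_1u=S_0u+\big(0,\,0,\,\phi_{N,i}(u)\,w_*\big).$$

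Then $S_0$ and $S_1$ give the same answers.

*Step 3: membership in the class.* The recursion implies

$$|\phi_t|^2+(p_t\cdot\phi_{t-1})^2=|\phi_{t-1}|^2+\langle u,q_t\rangle^2.$$

Summation gives $\sum_tr_t^2+|\phi_N|^2\le4\|u\|^2+2|b|^2$. Since $|\zeta|\le M^2\|u\|$, the map $b$ and the first two components of $S_0$ have norm $o(1)$ as $n\to\infty$. Thus $\|S_0\|,\|S_1\|\le3$ and $|y|\le2$ for large $n$. As $D=n+3$, both $\lambda S_0$ and $\lambda S_1$ belong to $\mathcal R_s$.

*Step 4: the two values.* For $S_0$ we test with the following control. It equals $\zeta^i$ on the small cells, is constant on $I_0$ with $x_0$ minimizing (8), and equals $h_i\sum_tp_{t,i}q_t$ elsewhere. It is admissible because $h_i\sqrt{2n}\le1$, and all $r_t$ vanish. Hence

$$v_0(\alpha_i)\le\tfrac12+\Gamma_i(\zeta^i)+\tfrac12(\pi\cdot\zeta^i)^2+a_iM^{-3}+a_ih_i^2m_i.$$

We have $|\pi\cdot\zeta^i|\le a_{M+1}$, so the third and fourth terms are $o(\mu)$. The last term is at most $\mu a_id_i^2=\mu/16$.

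For $S_1$ and any admissible $u$ we use $b_i=\phi_{N,i}-\sum_tr_tp_{t,i}$. The Cauchy–Schwarz inequality and $1+m_i\le2d_i$ give

$$\frac12\Big(\sum_tr_t^2+\phi_{N,i}^2\Big)\ge\frac{b_i^2}{4d_i}\ge\frac\mu4\Big(1-\frac\xi2\Big)_+^2,\qquad\xi=|\zeta-\zeta^i|_1.$$

Together with (7) and (8) this shows

$$v_1(\alpha_i)\ge\frac12+\Gamma_i(\zeta^i)+\min_{\xi\ge0}\Big(\mu\xi+\frac\mu4\Big(1-\frac\xi2\Big)_+^2\Big)=\frac12+\Gamma_i(\zeta^i)+\frac\mu4.$$

Thus $v_1(\alpha_i)-v_0(\alpha_i)\ge\mu/8$ for large $n$, and Lemma 8 completes the proof. □

## 6. CONCLUSION

In the black-box model, a bound on the singular values does not by itself make a control constrained Pareto front cheap. For every subexponential decay, a deterministic method needs $\varepsilon^{-1/2+o(1)}$ solves in the worst case, however it selects snapshots and updates its basis. For fast decay this barrier is removed by random snapshots or by a basis known in advance. With a known basis of order $s$, the reference point method of Section 3 has the optimal order $n^{-2-2s}\log n$.

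Three questions remain open. We have not determined the power of the logarithm in Theorem 10, and we have proved no lower bound for randomized algorithms. The hard operators are also not claimed to arise from a heat equation, so the complexity for a fixed PDE with known structure may be smaller.

## REFERENCES

K. Afanasiev and M. Hinze: Adaptive control of a wake flow using proper orthogonal decomposition. *Lecture Notes in Pure and Applied Mathematics*, 216:317-332, 2001.

S. Banholzer, D. Beermann and S. Volkwein: POD-based bicriterial optimal control by the reference point method. Preprint SPP1962-014, 2017.

A. Beck and M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183-202, 2009.

A. Ben-Tal and A. Nemirovski: On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193-205, 2001.

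A. Buhr and K. Smetana: Randomized local model order reduction. *SIAM Journal on Scientific Computing*, 40:A2120-A2151, 2018.

M. Dereziński, E.N. Epperly and R.A. Meyer: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

R. DeVore, G. Petrova and P. Wojtaszczyk: Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37:455-466, 2013.

R.M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227-236, 1974.

B. Gärtner, M. Jaggi and C. Maria: An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168-195, 2012.

J. Giesen, J. Müller, S. Laue and S. Swiercy: Approximating concavely parameterized optimization problems. *Advances in Neural Information Processing Systems*, 25, 2012.

L. Grubišić and D. Kressner: On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems & Control Letters*, 73:42-47, 2014.

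N. Halko, P.-G. Martinsson and J.A. Tropp: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217-288, 2011.

C.R. Hobby and J.R. Rice: A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16:665-670, 1965.

M. Kartmann and S. Volkwein: Optimality-based control space reduction for infinite-dimensional control spaces. arXiv:2510.14479, 2025.

H. Liu and P. Grigas: New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi: Safe grid search with optimal complexity. *International Conference on Machine Learning*, 2019.

A.S. Nemirovsky: Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153-175, 1992.

P.R. Sampaio: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

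M. Telgarsky: Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.
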